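# Inter-Client Privacy in Split Federated Learning with Gradient Aggregation: An All-or-Nothing Law for Cutting Point Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split Federated Learning with Gradient Aggregation (SFL-GA) broadcasts one average of the smashed data gradients to all clients and lets the cutting point change between rounds. Its privacy has been assessed against the server. This work asks what the broadcast tells one client about the others, and answers the question for wide Gaussian-initialized ReLU networks of any fixed depth. Suppose the cut stays directly after one activation, the downlink has arbitrarily weak fixed noise, and training is a single pass over a fixed number of samples. Then a client learns only polylogarithmically many nats, although each input has $d$ coordinates. Under every other schedule, there is a round in which a passive client reconstructs all clients' inputs in polynomial time. One broadcast vector yields one input of each client, a width nearly linear in $d$ suffices, and the labels and the layers kept by the server may be unknown. The first server-side layer acts as a secret key. A single move of the cut discloses it, even for broadcasts that have already been sent.

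## I. Introduction

Edge devices often cannot train a whole neural network. Split Federated Learning (SFL) leaves only the first layers on the devices [2]. Clients upload the outputs of these layers, called smashed data, and the server returns the corresponding gradients. The downlink cost therefore grows with the number of clients.

Liang et al. [1] remove this growth with SFL-GA, in which the server averages the gradients across clients and broadcasts the result. They also choose a new cutting point in each round. Their privacy constraint requires a sufficiently large client-side model, because deeper smashed data is harder for the server to invert.

The broadcast, however, has a second audience. Each client now receives a direct function of every other client's samples. It has reason to look harmless: a vector of length $m$ mixes $N$ samples, and it has passed through server-side weights that the client does not know. We determine when this protection is real.

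### A. Related Work

Averaging of backward signals across clients also appears in [3], [4], and layer migration is studied in [5]. Attacks on split learning by malicious servers and clients are demonstrated in [6]. Rotation invariance is used in [7] to limit inference by the server. A curious client is considered in [8] for federated averaging, where every participant sees the whole model.

The closest provable attack is that of Wang, Lee and Lei [9]. They recover a batch from a parameter gradient with error $\tilde O(\sqrt{d/m})$, using Hermite moments and tensor decomposition. Their guarantees concern two-layer networks with prescribed output weights, and deep networks whose intermediate weights are chosen by the attacker. For random deep weights they discuss recovery through an inverse of the lower network. Lower bounds and defenses for two layers are given in [10], and exact recovery from a full weight gradient is studied in [11]. In these works the attacker knows the entire model.

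We use several existing ideas. The moment method follows [9], [14], and the final diagonalization is Jennrich's algorithm [15]. Neurons activated by only one sample are exploited in [12], [13]. We also use arc-cosine kernel calculations [16], [17], the counting of changed ReLU gates [18], and Gaussian conditioning [19].

### B. Motivation and Contribution

To our knowledge, no earlier result decides whether an averaged activation gradient can be inverted while the upper network is hidden. The answer turns out to depend on how the two features of SFL-GA, broadcasting and cut selection, interact.

- **Concealment:** With a fixed cut after an activation, the information gained by a client during training depends on the width only polylogarithmically, with no further dependence on $d$.
- **Blind reconstruction:** In every other schedule, some round can be inverted. Under a non-orthogonality condition and for $m\le d^2$, the error is $\tilde O(\sqrt{d/m})$. This is the rate of [9], now for honestly initialized deep networks, in any exposed round of training, with hidden upper layers. Without that condition we obtain a smaller positive power of the same quantity.
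- **Cutting point selection:** Together these results characterize exactly which schedules keep high-dimensional inputs private from other clients.

Section II gives the model, Section III proves concealment, and Section IV develops the attack. Section V classifies the schedules, and Section VI concludes. The norm $\|\cdot\|$ is Euclidean or spectral. A matrix is called *Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Information is measured in nats.

## II. System Model

### A. Learning Model

Inputs are unit vectors $x\in\mathbb R^d$, with labels $y\in\{1,\dots,C\}$ and $C\ge2$. The network has $L$ hidden layers of width $m$:
$$
z_0=\frac{(x,1)}{\sqrt2},\qquad h_l=W_lz_{l-1}\ \ (l\le L+1),\qquad z_l=\sqrt{\tfrac2m}\,(h_l)_+\ \ (l\le L).
$$
The initial matrices $W_1,\dots,W_{L+1}$ are independent and Gaussian. This is the neural tangent scaling [20], with a bias in the first layer. The loss is cross-entropy, with residual $r=\operatorname{softmax}(h_{L+1})-e_y$. Put $D_l=\operatorname{diag}(\mathbb 1[h_l>0])$ and
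$$
\Psi_{L+1}=I_C,\qquad \Phi_l=W_{l+1}^\top\Psi_{l+1},\qquad \Psi_l=\sqrt{\tfrac2m}\,D_l\Phi_l .
$$
The loss gradients at $z_l$ and $h_l$ are $\Phi_lr$ and $\Psi_lr$.

Unprimed quantities use the initial weights, and primed quantities use trained copies. The exception is $r$, which always denotes the actual residual in the round considered.

### B. SFL-GA Framework

There are $N\ge2$ clients, with weights $\rho^n>0$ that sum to one. Training lasts $T$ rounds, with step size $\eta$ and batch size $B$. The possible cuts, from shallow to deep, are
$$h_1,\ z_1,\ h_2,\ z_2,\ \dots,\ h_L,\ z_L .$$
At cut $h_l$ or $z_l$, clients hold layers $1,\dots,l$. The data, batch order and schedule of cuts are independent of the initial weights and of the noise below. The schedule is fixed and public. Each round has four steps.

1. **Layer placement:** If the cut moves deeper, the server sends its current copies of the affected layers. If it moves shallower, the server takes the weighted average of the clients' copies.
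2. **Forward pass:** Each client uploads the smashed data and labels of $B$ samples.
3. **Server update:** The server backpropagates and takes one gradient step on the weighted average loss.
4. **Broadcast:** For each of the $B$ batch positions, the server broadcasts the weighted average of the $N$ gradients at the cut. Each client backpropagates it through its own sample, averages over positions, and takes one step.

Step 1 is our specification of the migration left implicit in [1]. We allow the client copies to differ, as they generally do after Step 4.

### C. Communication Model

Let superscript $n$ refer to the sample of client $n$ at a given position. For this position a client receives the *row*
$$
u=\begin{cases}\sum_n\rho^n\Phi_l'^{\,n}r^n+\nu\xi,&\text{cut at }z_l,\\[2pt] \sqrt{m/2}\,\sum_n\rho^n\Psi_l'^{\,n}r^n+\nu\xi,&\text{cut at }h_l.\end{cases}\tag{1}
$$
The factor $\sqrt{m/2}$ normalizes the power and is removed before backpropagation. The noise vectors $\xi\sim\mathcal N(0,I_m)$ are independent across rows and receivers. The error-free link of [1] is the case $\nu=0$.

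### D. Privacy Model

One client, the *observer*, follows the protocol and records what it receives. Its *view* consists of its own samples, its rows, and every layer it has held.

A round is *exposed at layer $v$* if either

- its cut is $h_v$; or
- its cut is $z_{v-1}$ and some other round, earlier or later, has a deeper cut.

In both cases the view contains copies of $W_1,\dots,W_v$.

## III. Theoretical Analysis

Fix $L$, $C$, $\nu$ and a number $\chi<1$. The letter $K$ denotes positive constants depending only on these. The letter $\Pi$ denotes a polynomial in
$$N,\ B,\ T,\ \eta,\ 1/\kappa,\ 1/\lambda,\ 1/p,\ \log m,$$
whose degree and coefficients depend only on the fixed quantities. Here $\kappa$ and $\lambda$ are conditioning parameters introduced below. Both $K$ and $\Pi$ may change between occurrences.

We write $X\lesssim a$ if there is a $\Pi$ such that $\Pr(X\le\Pi a)\ge1-p$ for all $p\in(0,1)$ and all $m\ge\Pi d$. The symbol $\tilde O(a)$ denotes a term of norm $\lesssim a$. Any $\Pi$ such estimates may be combined by a union bound.

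**Assumption 1 (Single Pass).** The $d\times NBT$ matrix of all inputs used in training has smallest singular value at least $\kappa$.

**Assumption 2 (Distinct Inputs).** At the attacked position, $X=[x^1,\dots,x^N]$ has smallest singular value at least $\kappa$, and $\langle x^n,x^{n'}\rangle\le\chi$ for $n\ne n'$.

The first assumption is used only for concealment, and the second only for reconstruction.

### A. Structure of the Gradients

A client can linearize its layers at the blank input $x=0$. Define
$$J_0=I_{d+1},\qquad J_l=\sqrt{\tfrac2m}\,D_l(0)W_lJ_{l-1}.\tag{2}$$
Let $\mathsf k(t)=\big(\sqrt{1-t^2}+t(\pi-\arccos t)\big)/\pi$. Set $c_0=\gamma_0=1/\sqrt2$, $c_l=\mathsf k(c_{l-1})$ and $\gamma_l=\mathsf k'(c_{l-1})\gamma_{l-1}$. The function $\mathsf k$ is strictly increasing and 1-Lipschitz, with $\mathsf k(1)=1$. Hence $1/\sqrt2\le c_l<1$ and $\gamma_l>0$.

**Lemma 1.** *For $l\le L$ and training inputs $x,\tilde x$, possibly equal, the following hold up to $\tilde O(\sqrt{d/m})$:*
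$$
J_l^\top J_l=I,\qquad J_l^\top z_l(x)=(\gamma_lx,\,c_l),\qquad \langle z_l(x),z_l(\tilde x)\rangle=\mathsf k^{\circ l}\Big(\tfrac{1+\langle x,\tilde x\rangle}2\Big).
$$

*Proof:* See Appendix A. ∎

The next lemma shows that the upper layers act as a Gaussian mask.

**Lemma 2.** *Fix $l\le L$ and $k$ training samples. There are a Gaussian matrix $\Omega$ with at most $kC$ columns, independent of the data and $W_1,\dots,W_l$, and matrices $R^1,\dots,R^k$, such that*
$$
\Phi_l^i=\Omega R^i+\tilde O(1),\qquad (R^i)^\top R^{i'}=(\Psi^i_{l+1})^\top\Psi^{i'}_{l+1}.
$$
*Moreover, $(\Psi_l^i)^\top\Psi_l^i=I+\tilde O(m^{-1/2})$.*

*Proof:* See Appendix B. ∎

Training changes this structure very little.

**Lemma 3.** *For every schedule, the following hold for all copies of the weights that occur during training.*

1. *$\|W_l'-W_l\|\le K\eta T$ and $\|h_l'-h_l\|\le K\eta T$ for $l\le L+1$, except with probability $(L+1+NBT)e^{-m/2}$.*
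2. *For each training input and for the blank input, $D_l'$ and $D_l$ differ in $\lesssim\sqrt m$ entries.*
3. *$\|\Phi_l'-\Phi_l\|+\sqrt m\,\|\Psi_l'-\Psi_l\|\lesssim m^{1/4}$.*
4. *$\|z_l(\tilde x)^\top\Phi_l'(x)\|\lesssim1$ for all training inputs $x,\tilde x$.*

*Proof:* See Appendix C. ∎

### B. Concealment Under a Fixed Cutting Point

Let the training data $\mathcal D$ be random. Let $\mathcal S$ be any function of $\mathcal D$ that includes the observer's own samples. We say that the leakage is *at most $H$, up to probability $p$*, if some random variable $V^\circ$ equals the view with probability at least $1-p$ and satisfies $I(\mathcal D;V^\circ\mid\mathcal S)\le H$.

**Theorem 4.** *Let $\nu>0$ and $m\ge\Pi d$.*

*(a) Suppose the cut is $z_v$ in every round, and Assumption 1 fails with probability $p_0$. Then the leakage is at most $\Pi$, up to probability $p+p_0$.*

*(b) Without Assumption 1, the leakage at a fixed cut $z_v$ is at most $\Pi\sqrt m$, up to probability $p$.*

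*(c) Suppose each client receives only its own noisy gradient in place of the average. Then the bound in (b) holds for every schedule that never moves deeper.*

*Proof:* See Appendix D. ∎

**Remark 1.** A row has energy of order $m$, so the link could carry order $m$ nats per row. Part (a) replaces this by a power of $\log m$ for the entire run, against an observer with unlimited computing power. It protects high-dimensional inputs. It does not protect short secrets such as labels.

## IV. Reconstruction from an Exposed Round

### A. Problem Formulation

Fix one row $u$ of a round exposed at layer $v$. The observer wants to recover the unordered set $\{x^1,\dots,x^N\}$. Using any recorded copies of the first $v$ layers, it evaluates (2) and computes
$$
F=W_v'J_{v-1}',\qquad \hat u=\begin{cases}u,&\text{cut at }h_v,\\ W_v'u/\sqrt{2m},&\text{cut at }z_{v-1}.\end{cases}\tag{3}
$$
In the second case it simply feeds the broadcast forward through the disclosed layer. Define
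$$\varepsilon=\sqrt{d/m}+m^{-1/4},\qquad \bar J=J_{v-1}(J_{v-1}^\top J_{v-1})^{-1/2},\qquad \bar F=W_v\bar J .$$
Let $\delta^n=\rho^n\Psi_{v+1}'^{\,n}r^n$ be the weighted gradient of sample $n$ at $h_{v+1}$. The observer does not know it.

**Lemma 5.** *There are matrices $\Omega,\Omega_0$, each with at most $NC+1$ columns, and random vectors $g^0,\dots,g^N$ with the following properties. The matrix $[\Omega,\Omega_0]$ is Gaussian and independent of $(W_1,\dots,W_{v-1},\bar F,h_v^1,\dots,h_v^N)$. The vector*
$$\bar u=\sum_{n=1}^ND_v^n\Omega g^n+\Omega_0g^0\tag{4}$$
*satisfies $\|\hat u-\bar u\|+\|F-\bar F\|\lesssim\varepsilon\sqrt m$. Also $\langle g^n,g^{n'}\rangle=\langle\delta^n,\delta^{n'}\rangle+\tilde O(\varepsilon)$ for $n,n'\ge1$. Finally, $\sum_{n\ge0}\|g^n\|\le K$ outside the exceptional event of Lemma 3(1).*

*Proof:* See Appendix E. ∎

For fixed $g^n$, each coordinate of (4) has mean zero given the gates. Moments that are linear in the gradient, as in [9], therefore vanish. The inputs survive in the *variance* of each coordinate, which depends on which samples activate that neuron.

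### B. Reconstruction Strategy

Squaring the coordinates creates cross terms between clients. We remove them with one of two pairs of test functions.

- **Tail test:** $\psi_2(b)=\psi_3(b)=(1-|b+\beta|)_+$, where $\beta^2=\log(1/\varepsilon)/(K_1+K_2)$ and $K_1,K_2$ are the constants in (10) below. It selects neurons that are rarely active for two clients at once.
- **Parity test:** $\psi_2(b)=\tanh b$ and $\psi_3(b)=1$. It reduces the cross terms exactly to single-client terms.

**Algorithm 1 (Blind reconstruction from one row).**

1. Compute (3), and write row $j$ of $F$ as $(w_j,b_j)\in\mathbb R^d\times\mathbb R$. Let $[t]$ denote $t$ clipped to $[-\tau,\tau]$, where $\tau=\log m$.
2. Form
$$M_2=\frac1m\sum_j[\hat u_j]^2\psi_2(b_j)\,(w_jw_j^\top-I).$$
Let $U\in\mathbb R^{d\times N}$ hold its orthonormal eigenvectors with the $N$ largest absolute eigenvalues.
3. Draw a uniform unit vector $a$ in the range of $U$, and form
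$$M_3=\frac1m\sum_j[\hat u_j]^2\psi_3(b_j)\Big([a^\top w_j](w_jw_j^\top-I)-aw_j^\top-w_ja^\top\Big).$$
4. For each unit eigenvector $f$ of $(U^\top M_3U)(U^\top M_2U)^{-1}$, output $\hat x=\pm Uf$. Choose the sign so that $a^\top\hat x$ has the sign of the eigenvalue.

Let $\mathrm{err}$ be $\max_n\|\hat x^n-x^n\|$ under the best ordering of the outputs. Set $\mathrm{err}=2$ if a step is undefined.

**Theorem 6.** *Let $\nu\ge0$ and $\lambda\in(0,1)$. In an exposed round, under Assumption 2,*
$$
\begin{aligned}
&\text{(a) tail test:}&&\mathrm{err}\cdot\mathbb 1\big[\min_n\|\delta^n\|\ge\lambda\big]\lesssim\varepsilon^{\alpha},\\
&\text{(b) parity test:}&&\mathrm{err}\cdot\mathbb 1\Big[\min_n\big|\big\langle\delta^n,\textstyle\sum_{n'}\delta^{n'}\big\rangle\big|\ge\lambda\Big]\lesssim\varepsilon,
\end{aligned}
$$
*where $\alpha>0$ depends only on $v$ and $\chi$.*

*Proof:* See Appendix F. ∎

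**Remark 2.** The condition in (a) asks only that each sample contribute a gradient. Error $\epsilon$ is then reached at width $d\cdot\Pi\cdot\operatorname{poly}(1/\epsilon)$, which is polynomial in the number of clients. No fixed noise level prevents this.

### C. Complexity Analysis of Algorithm 1

Computing $F$ takes $O(Lm^2d)$ operations and is done once per exposed layer. Each row then takes $O(m^2+md^2)$ operations and two eigendecompositions, of sizes $d$ and $N$. The observer sends no additional messages, so the server cannot detect the attack.

## V. Consequences for Cutting Point Selection

**Theorem 7.** *Fix $L,C,N,B,T,\eta$, the weights $\rho^n$, a noise level $\nu>0$ and a schedule. Let $m=\lceil d^\zeta\rceil$ for any fixed $\zeta>1$, and let $d\to\infty$. Suppose the $NBT$ labeled samples are independent and each input is uniform on the sphere.*

*(a) If the cut is the same $z_v$ in every round, then every unit-vector estimate $\hat x$ of another client's input $x_*$ satisfies $\langle\hat x,x_*\rangle\to0$ in probability. This holds even if the observer is also given all the other samples.*

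*(b) Every other schedule has an exposed round. Algorithm 1 with the tail test recovers all inputs of all exposed rounds, with error tending to zero in probability.*

*Proof:* Assumptions 1 and 2 hold with $\kappa=\chi=1/2$ with probability tending to one. For fixed $p$ and $\lambda$, $\Pi$ is polylogarithmic in $d$.

For (a), let $\mathcal S$ consist of all the other samples. An estimate independent of $x_*$ has inner product at least $\sigma>0$ with it with probability at most $e^{-d\sigma^2/2}$. Theorem 4(a) and Fano's inequality give
$$\Pr(\langle\hat x,x_*\rangle\ge\sigma)\le p+o(1)+\frac{2(\Pi+\log2)}{d\sigma^2}.$$
Apply this to $\pm\hat x$, let $d\to\infty$, and then let $p\to0$.

For (b), either some cut is an $h_v$, or some cut $z_{v-1}$ is shallower than another cut. Thus an exposed round exists. The initial logits are centered Gaussian with variance $\|z_L\|^2\to1$. By Lemma 3(1), the trained logits are also bounded in probability. Since $\|r^n\|$ is at least the smallest softmax probability, it is bounded away from zero in probability. By Lemmas 2 and 3(3), so is $\|\delta^n\|$. Apply Theorem 6(a) to each row, let $d\to\infty$, and then let $p,\lambda\to0$. ∎

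**Remark 3.** The privacy constraint of [1, Sec. II-E] is a lower bound on the client-side model size, so moving deeper never violates it. Yet a run at cut $z_v$ that moves deeper only in its last round exposes every earlier round. Privacy from other clients therefore cannot be expressed as a minimum depth in each round.

**Remark 4.** For $1<\zeta<2$, Theorem 4(c) shows that a fixed cut $h_v$, or a move to a shallower cut, is safe when gradients are returned individually. In these cases the broadcast itself causes the leak. Publishing the initial weights also discloses the key, since Algorithm 1 accepts the initial copies.

## VI. Conclusion

In the wide-network model studied here, SFL-GA hides inputs from other clients exactly when its cutting point stays fixed after an activation. Otherwise a passive client can invert an exposed round in polynomial time.

The results concern fully connected networks in the neural tangent scaling. The polynomials are not optimized, and we report no experiments. The concealment bound is informative when the number of samples processed is at most a small power of $d$. Longer training, convolutional layers, and the unexposed rounds of a moving schedule remain open.

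## Appendix A: Proof of Lemma 1

We use three standard facts throughout. See [21] for the first two.

**(G1)** An $m\times k$ Gaussian matrix has norm at most $\sqrt m+\sqrt k+t$ with probability at least $1-e^{-t^2/2}$. By a union bound, all of its $s$-row submatrices have squared norm $\lesssim k+s$, simultaneously for all $s$.

**(G2)** The empirical second-moment matrix of $m$ independent, identically distributed $K$-sub-Gaussian vectors in $\mathbb R^k$, with $k\le m$, is within $\tilde O(\sqrt{k/m})$ of its mean.

**(G3)** If $G$ is Gaussian and $P$ is a fixed orthogonal projector, then $GP$ and $G(I-P)$ are independent. Hence, for an independent copy $G^\circ$, the matrix $G(I-P)+G^\circ P$ is Gaussian and independent of $GP$. By induction, after adaptively chosen left and right products of $G$ are revealed, its block between the orthogonal complements of the queried vectors is still Gaussian [19].

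Let $\mathcal E$ be the event that every $\|W_l\|\le3\sqrt m$ and every noise vector has norm at most $2\sqrt m$. It fails with probability at most $(L+1+NBT)e^{-m/2}$.

Lemma 1 is exact for $l=0$. For the induction step, condition on the lower layers. The last column $q$ of $J_{l-1}$ equals $\sqrt2\,z_{l-1}(0)$, so $D_l(0)$ records the signs of $W_lq$. For $w\sim\mathcal N(0,I)$ and unit vectors $q,z$ with $t=\langle q,z\rangle$, the arc-cosine identities [16], [17] are
$$
\begin{aligned}
2\,\mathbb E\,\mathbb 1[w^\top q>0]\,ww^\top&=I,\\
2\,\mathbb E\,\mathbb 1[w^\top q>0]\,(w^\top z)_+\,w&=\mathsf k'(t)z+\tfrac1\pi\sqrt{1-t^2}\,q,\\
2\,\mathbb E\,(w^\top q)_+(w^\top z)_+&=\mathsf k(t).
\end{aligned}
$$
By induction, up to $\tilde O(\sqrt{d/m})$, the vectors $q$ and $z_{l-1}(x)$ have unit norm and inner product $c_{l-1}$, and $J_{l-1}^\top q=e_{d+1}$. The coefficients above are Lipschitz near $c_{l-1}<1$, and $t\,\mathsf k'(t)+\sqrt{1-t^2}/\pi=\mathsf k(t)$. So all three claims hold for the conditional means. Applying (G2) to the rows of $\sqrt m\,[J_l,z_l(x),z_l(\tilde x)]$ finishes the step. ∎

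## Appendix B: Proof of Lemma 2

An *atom* is a vector $A\omega$, where $\omega$ is a column of $W_{L+1}^\top$ or one of the noise vectors, and $A$ is a product of at most $4L$ factors. Each factor is either $W_l/\sqrt m$ or $W_l^\top/\sqrt m$ with $2\le l\le L$, or $D_l(x)$ with $x$ a training input or $0$. There are at most $\Pi$ atoms.

A vector is *flat* if it is a linear combination of atoms whose coefficients have total absolute value $\lesssim1$. The coefficients may depend on anything.

Given the data and $W_1,\dots,W_L$ of norm at most $3\sqrt m$, each atom is centered Gaussian with covariance of norm at most $K$. Consequently, flat vectors satisfy
$$\|f\|_\infty\lesssim1,\qquad \|Pf\|\lesssim\sqrt{\operatorname{rank}P}\tag{5}$$
for each orthogonal projector $P$ determined by the data and $W_1,\dots,W_L$. The columns of every $\Phi_l$ are flat.

For $l=L$, take $\Omega=W_{L+1}^\top$ and $R^i=I$. For $l<L$, let $P$ project onto the span of the $k$ vectors $z_l^i$, and put $\widetilde W=W_{l+1}(I-P)+W^\circ P$ with $W^\circ$ an independent Gaussian matrix. Factor
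$$[\Psi_{l+1}^1,\dots,\Psi_{l+1}^k]=O\,[R^1,\dots,R^k],$$
where $O$ has $kC$ orthonormal columns. These matrices depend on $W_{l+1}$ only through $W_{l+1}P$. By (G3), $\Omega=\widetilde W^\top O$ is Gaussian and has the required independence. Furthermore,
$$\Phi_l^i-\Omega R^i=P\Phi_l^i-P(W^\circ)^\top\Psi_{l+1}^i .$$
The first term is $\tilde O(1)$ by (5). The second has conditional mean squared Frobenius norm at most $k\|\Psi^i_{l+1}\|_F^2\lesssim1$.

Finally, take $k=1$. Then $\Psi_l=\sqrt{2/m}\,D_l\Omega R+\tilde O(m^{-1/2})$. Given $z_{l-1}\ne0$, the gates are independent fair bits, independent of $\Omega$. So $(2/m)\Omega^\top D_l\Omega=I+\tilde O(m^{-1/2})$ by (G2). The last claim follows by downward induction from $\Psi_{L+1}=I$. ∎

## Appendix C: Proof of Lemma 3

**Part 1.** Work on $\mathcal E$. While all copies have norm at most $4\sqrt m$, all activations $z_l'$ and all backward vectors at $h_l$ have norm at most $K$. This includes the vectors that clients compute from noisy rows. One step therefore changes a copy by at most $K\eta$. Copying and averaging do not increase the largest displacement. As $m\ge\Pi d$, we may assume $K\eta T\le\sqrt m$, so induction gives the weight bound.

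Next,
$$h_l'-h_l=(W_l'-W_l)z_{l-1}'+\sqrt{\tfrac2m}\,W_l\widetilde D_{l-1}(h_{l-1}'-h_{l-1}).\tag{6}$$
Here $\widetilde D_{l-1}$ is diagonal with entries in $[0,1]$, and agrees with $D_{l-1}$ at unchanged gates. The second term is absent for $l=1$. The bound on $h_l'-h_l$ follows by induction on $l$.

**Parts 2 and 3.** Let $s-1$ be the largest number of changed gates in a layer. The maximum is over the training inputs, the blank input, and all choices of one copy per layer. Call a vector *nearly flat* if it equals $f+e$ with $f$ flat and $\|e\|\lesssim\sqrt s$. By (5) and Part 1,
$$
D'(f+e)=Df+\tilde O(\sqrt s),\qquad \frac{W_l'}{\sqrt m}(f+e)=\frac{W_l}{\sqrt m}f+\tilde O(\sqrt s).\tag{7}
$$
The same holds with $\widetilde D$ in place of $D'$, and with transposed weights. These estimates are deterministic once $\mathcal E$ holds and the entries of the atoms are bounded. They are therefore uniform over all choices of copies.

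Every backward pass starts from $W_{L+1}'^\top=W_{L+1}^\top+\tilde O(1)$. It then uses at most $2L$ operations of type (7), together with averaging and addition of noise. This proves Part 3 with $\sqrt s$ in place of $m^{1/4}$. It also shows that $\sqrt m\,\delta$ is nearly flat for each backward vector $\delta$ at a hidden pre-activation, whether the server or a client computes it.

For $l\le L$, the matrix $W_l'-W_l$ is a combination of outer products $\delta z^\top$ with $\|z\|\le K$ and total weight at most $\eta T$. Hence $\sqrt m\,(W_l'-W_l)z_{l-1}'$ is nearly flat. Using (6) and at most $2L$ further operations (7), we get
$$\sqrt m\,(h_l'-h_l)=f+e,\qquad \|f\|_\infty\le\Pi_1,\qquad\|e\|\le\Pi_1\sqrt s,$$
for one polynomial $\Pi_1$.

A changed gate $j$ has $|h_{l,j}|\le|h'_{l,j}-h_{l,j}|$. So either $|e_j|>2\Pi_1$ or $|h_{l,j}|\le3\Pi_1/\sqrt m$. At most $s/4$ indices are of the first kind. By Lemma 1, we may assume $\|z_{l-1}\|\ge1/2$, also for the blank input. Then $h_{l,j}$ has conditional density at most one, so by Markov's inequality $\lesssim\sqrt m$ indices are of the second kind. Thus $s\le1+s/4+\Pi\sqrt m$, which gives $s\lesssim\sqrt m$.

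**Part 4.** Put $t_l=z_l(\tilde x)$ and $t_i=\sqrt{2/m}\,D_i(x)W_it_{i-1}$ for $l<i\le L$. By Part 1,
$$
t_{i-1}^\top\Phi_{i-1}'=t_i^\top\Phi_i'+\sqrt{\tfrac2m}\,(W_it_{i-1})^\top(D_i'-D_i)\Phi_i'+\tilde O(1).
$$
The vector $t_{i-1}$ has bounded norm and is independent of $W_i$, so $\|W_it_{i-1}\|_\infty\lesssim1$. Restricted to the changed gates, both $W_it_{i-1}$ and the nearly flat columns of $\Phi_i'$ have norm $\lesssim\sqrt s$. The middle term is therefore $\lesssim s/\sqrt m\lesssim1$. The recursion ends at $t_L^\top W_{L+1}'^\top=\tilde O(1)$, since $t_L$ is independent of $W_{L+1}$. ∎

The proof applies unchanged when gradients are returned individually.

## Appendix D: Proof of Theorem 4

Write the observer's rows in time order as $u_k=s_k+\nu\xi_k$, for $k\le BT$.

**Step 1: An information bound.** We give the observer additional *public* variables over time. Each is independent of the data and of everything given earlier, and none uses the noise of a row not yet received. Let $\mathcal H_k$ consist of $\mathcal S$, the public variables so far, and $u_1,\dots,u_{k-1}$.

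Suppose that $\mathcal H_k$ determines a matrix $\Omega_k$ with at most $\Pi$ columns and norm $\lesssim\sqrt m$, and that
$$s_k=\Omega_kg_k+\tilde O(\Delta),\qquad\|g_k\|\le K,\qquad\Delta\ge1.\tag{8}$$
We claim that the public variables and rows leak at most $\Pi\Delta^2$, up to probability $p$.

Take an $m^{-1/2}$-net $\mathcal G_k$ of the ball of radius $K$, with $0\in\mathcal G_k$ and $\log|\mathcal G_k|\le\Pi$. With probability at least $1-p$, each $s_k$ lies within $\Pi\Delta$ of $\Omega_k\mathcal G_k$. Modify the protocol by replacing the observer's signal $s_k$ with $0$ whenever this fails. The two runs agree with probability at least $1-p$.

In the modified run, let $\hat g_k\in\mathcal G_k$ minimize $\|s_k-\Omega_k\hat g_k\|$. Since $\xi_k$ is independent of $(\mathcal D,\mathcal H_k,s_k)$,
$$
I(\mathcal D;u_k\mid\mathcal H_k)\le\log|\mathcal G_k|+I(s_k;u_k\mid\mathcal H_k,\hat g_k)\le\log|\mathcal G_k|+\frac{(\Pi\Delta)^2}{2\nu^2}.
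$$
The last step bounds the information by the mean divergence from $\mathcal N(\Omega_k\hat g_k,\nu^2I)$. The chain rule proves the claim.

**Step 2: Parts (b) and (c).** For (b), make $W_1,\dots,W_v$ public, together with the matrix $\Omega$ of Lemma 2 for all samples. Lemmas 2 and 3(3) give (8) with $\Delta=m^{1/4}$.

For (c), make all initial weights public. Take $\Omega_k$ to be $\Phi_l$ or $\sqrt{m/2}\,\Psi_l$ at the observer's own sample, according to the cut. Again $\Delta=m^{1/4}$.

In both cases no trained layer is ever sent to the observer. Its view is therefore a function of $\mathcal S$, the public variables and the rows. The same is true in (a).

**Step 3: Part (a).** Make $W_1,\dots,W_v$ public. We prove (8) with $\Delta=1$ whenever Assumption 1 holds. If $v=L$, also make $W_{L+1}$ public, take $\Omega_k=W_{L+1}^\top$, and use Lemma 3(1).

Let $v<L$ and $W=W_{v+1}$. The run accesses $W$ only through adaptive products. These are $Wz_v'$ for the uploaded smashed data, and $W^\top\bar\delta_k$, where $\bar\delta_k=\sum_n\rho^n\Psi_{v+1}'^{\,n}r^n$ belongs to row $k$. Also $s_k=W^\top\bar\delta_k+\tilde O(1)$.

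Apply Gram–Schmidt to $\bar\delta_1,\bar\delta_2,\dots$ to get $o_1,o_2,\dots$, choosing a new orthogonal unit vector by a fixed rule when a vector is dependent. Let $P_k$ project onto the span of the smashed data uploaded so far. With fresh standard Gaussian vectors $\omega_k^\circ$, put
$$\omega_k=(I-P_k)W^\top o_k+P_k\omega_k^\circ .$$
By (G3), $\omega_k$ is standard Gaussian and independent of the data, the other weights and the earlier history. This remains true in the modified run. Publish $\omega_k$ just before row $k$, and set $\Omega_k=[\omega_1,\dots,\omega_k]$ and $g_k=(o_i^\top\bar\delta_k)_{i\le k}$.

Let $Z'$ be the matrix of all uploaded smashed data, and $Z$ its counterpart at the initial weights. Each $W^\top o_i-\omega_i$ lies in the range of $Z'$. Hence so does
$$f=W^\top\bar\delta_k-\Omega_kg_k .$$
Lemma 3(1) gives $\|Z'-Z\|\lesssim m^{-1/2}$. By Lemma 1, the first $d$ rows of $J_v^\top Z$ equal $\gamma_v$ times the input matrix, up to $\tilde O(\sqrt{d/m})$. So Assumption 1 yields $\sigma_{\min}(Z')\ge\gamma_v\kappa/4$. Using the crude bound $\|f\|\lesssim\sqrt m$, we obtain
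$$
\frac{\gamma_v\kappa}4\|f\|\le\|Z'^\top f\|\le\|Z^\top s_k\|+\|Z^\top\Omega_k\|\,\|g_k\|+\tilde O(1).
$$
The first term is $\lesssim1$ by Lemma 3(4). The second is $\lesssim1$ because $\Omega_k$ is Gaussian and independent of $Z$. Thus (8) holds with $\Delta=1$. ∎

## Appendix E: Proof of Lemma 5

**The matrix $F$.** With all gates evaluated at the blank input,
$$
J_l'-J_l=\sqrt{\tfrac2m}\Big(D_l'W_l'(J_{l-1}'-J_{l-1})+D_l'(W_l'-W_l)J_{l-1}+(D_l'-D_l)W_lJ_{l-1}\Big).
$$
The matrix $W_lJ_{l-1}$ is an $m\times(d+1)$ Gaussian matrix times a matrix of bounded norm. By (G1) and Lemma 3(2), the last term in parentheses is $\tilde O\big((d+\sqrt m)^{1/2}\big)$. Induction gives $\|J_l'-J_l\|\lesssim\varepsilon$. With Lemmas 1 and 3(1), this gives $\|F-\bar F\|\lesssim\varepsilon\sqrt m$.

**Cut at $h_v$.** Apply Lemma 2 at layer $v$ to the $N$ samples, and put $g^n=\rho^nR^nr^n$. The claims about their norms and inner products follow from Lemmas 2 and 3. Write $\Psi=[\Psi_v^1,\dots,\Psi_v^N]$, and let $\bar r$ stack the vectors $\rho^nr^n$. Then
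$$\sqrt{m/2}\,\Psi\bar r=\sum_nD_v^n\Omega g^n+\tilde O(1).\tag{9}$$
By (1) and Lemma 3(3), the lemma holds with $\Omega_0=\xi$ and $g^0=\nu$.

**Cut at $z_{v-1}$.** Keep $\Omega$ and $g^1,\dots,g^N$ as above. By Lemma 3,
$$\hat u=W_vf/\sqrt{2m}+\tilde O(m^{1/4}),\qquad f=W_v^\top\Psi\bar r+\nu\xi .$$
Let $P$ project onto the span of the columns of $J_{v-1}$ and the vectors $z_{v-1}^n$. Its rank is $\lesssim d$. Since $f$ is flat, (5) gives $W_vPf/\sqrt m=\tilde O(\sqrt d)$.

Condition on $W_vP$, on all other initial layers, and on $\Omega$. This fixes $\bar F$, every $h_v^n$, and $\Psi$. Write $I-P=VV^\top$ with $V$ orthonormal. The matrix $G=W_vV$ is still Gaussian, because the construction of $\Omega$ uses $W_v$ only through $W_vP$.

Factor $\Psi=OR$, where $O$ has $NC$ orthonormal columns. The matrix $Y=[G^\top O,\,V^\top\xi]$ is Gaussian, and
$$W_v(I-P)f=GY\binom{R\bar r}{\nu},\qquad \|Y^\top Y-mI\|\lesssim\sqrt m+d .$$
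By (G3), $\widetilde G=(I-OO^\top)G+OO^\top G^\circ$ is Gaussian and independent of $Y$. Hence $\Omega_0=\widetilde GY(Y^\top Y)^{-1/2}$ is Gaussian and independent of everything conditioned on. Now
$$GY=\Omega_0(Y^\top Y)^{1/2}+O(O^\top GY)-O(O^\top G^\circ Y).$$
Here $O^\top GY$ consists of the first $NC$ rows of $Y^\top Y$, and $\|O^\top G^\circ Y\|\lesssim\sqrt m$. Since $d/\sqrt m\le\sqrt d$, it follows that
$$GY/\sqrt m=\Omega_0+\sqrt m\,[O,0]+\tilde O(\sqrt d).$$
Therefore $\hat u=\sqrt{m/2}\,\Psi\bar r+\Omega_0g^0+\tilde O(\varepsilon\sqrt m)$, with $g^0=(R\bar r,\nu)/\sqrt2$. Equation (9) gives the result. ∎

## Appendix F: Proof of Theorem 6

Condition on lower layers that satisfy Lemma 1. Let $\bar M_2,\bar M_3$ be the matrices of Algorithm 1 computed from $(\bar u,\bar F)$. The estimates in Steps 1–4 are uniform over unit vectors $a\in\mathbb R^d$.

**Step 1: Perturbation.** Both statistics have the form
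$$\frac1m\sum_j\big(f_j(w_jw_j^\top-I)-f_j^*(aw_j^\top+w_ja^\top)\big).$$
The weights $f_j,f_j^*$ are bounded by $\tau^3$ and are $K\tau^3$-Lipschitz functions of $(\hat u_j,b_j,a^\top w_j)$. By Lemma 5, passing to $(\bar u,\bar F)$ changes each weight vector by $\lesssim\varepsilon\sqrt m$ in $\ell_2$, and so by $\lesssim\varepsilon m$ in $\ell_1$.

First replace the $w_j$, keeping the weights. This costs $\tilde O(\varepsilon)$, since $\|\bar F\|\lesssim\sqrt m$. Then replace the weights. The identity term and the terms linear in $w_j$ cost $\tilde O(\varepsilon)$ by Cauchy–Schwarz. For a unit vector $e$, the sum $\sum_j|\Delta f_j|(e^\top w_j)^2$ is at most $2\tau^3$ times the sum of the $s$ largest values of $(e^\top w_j)^2$, for some $s\lesssim\varepsilon m$. By (G1) it is $\lesssim d+\varepsilon m$. Thus $M_k=\bar M_k+\tilde O(\varepsilon)$.

**Step 2: Concentration.** Fix deterministic unit vectors $a,e$ and deterministic $g^0,\dots,g^N$ with $\sum_n\|g^n\|\le K$. By Lemma 5, $e^\top\bar M_ke$ is an average of independent, identically distributed variables of sub-exponential norm at most $K\tau^3$.

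An $m^{-10}$-net of these parameters has logarithmic size at most $K(d+N^2)\log m$. Bernstein's inequality and a union bound give deviation $\lesssim\sqrt{d/m}$ on the net. When all the Gaussian rows have norm at most $m$, the summands are $K\tau^3m^3$-Lipschitz in the parameters, and so are their means. The bound therefore holds for all parameters, including the actual random ones.

For fixed parameters, $\bar u_j$ and $a^\top w_j$ are $K$-sub-Gaussian. Removing the clipping changes the means by at most $Ke^{-\tau^2/K}\lesssim1/m$.

Let $(w,b)$ be a row of $\bar F$. It is standard Gaussian in $\mathbb R^{d+1}$. Let $\mathbb 1_n$ be the gate of sample $n$ at the same neuron, and put
$$H_2=ww^\top-I,\qquad H_3=(a^\top w)H_2-aw^\top-wa^\top .$$
Given the row and its gates, $\bar u_j^2$ has mean $\|g^0\|^2+\sum_{n,n'}\langle g^n,g^{n'}\rangle\mathbb 1_n\mathbb 1_{n'}$. The constant contributes nothing, because $w$ is independent of $b$ and $\mathbb EH_k=0$. Hence
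$$M_k=\sum_{n,n'}\langle\delta^n,\delta^{n'}\rangle\,\mathbb E[\psi_k(b)\mathbb 1_n\mathbb 1_{n'}H_k]+\tilde O(\varepsilon),$$
where the expectation is over one neuron, with $a$ fixed.

**Step 3: Single-client terms.** Write the normalized pre-activation of sample $n$ as $c^nb+\sqrt{1-(c^n)^2}\,t^n$. Each $t^n$ is standard Gaussian, and $(w,t^1,\dots,t^N)$ is jointly Gaussian and independent of $b$. Then $\mathbb 1_n=\mathbb 1[t^n>-\theta^nb]$, with $\theta^n=c^n/\sqrt{1-(c^n)^2}$.

Put $c=c_{v-1}$, $\theta=c/\sqrt{1-c^2}\ge1$ and $\bar\gamma=\gamma_{v-1}/\sqrt{1-c^2}$. Lemma 1 gives
$$\theta^n=\theta+\tilde O(\varepsilon),\qquad q^n:=\mathbb E[t^nw]=\bar\gamma x^n+\tilde O(\varepsilon).$$
With Assumption 2, it also gives $\mathbb E[t^nt^{n'}]\le\varrho$ for $n\ne n'$, where $\varrho\in(0,1)$ depends only on $v$ and $\chi$.

Let $\varphi$ be the standard normal density and $\mathrm{He}_k$ the Hermite polynomials. The Hermite generating function gives
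$$\mathbb E[H_k\mid t^n]=\mathrm{He}_k(t^n)\,(a^\top q^n)^{k-2}q^n(q^n)^\top .$$
Also $\int_s^\infty\mathrm{He}_k\,\varphi=\mathrm{He}_{k-1}(s)\varphi(s)$, which is Lipschitz in $s$. Therefore
$$\mathbb E[\psi_k\mathbb 1_nH_k]=\mu_k\bar\gamma^k(a^\top x^n)^{k-2}x^n(x^n)^\top+\tilde O(\varepsilon),$$
where $\mu_k=\mathbb E[\psi_k(b)\,\mathrm{He}_{k-1}(-\theta b)\,\varphi(\theta b)]$.

**Step 4: Cross terms.** *Parity test.* Use
$$\mathbb 1_n\mathbb 1_{n'}=\tfrac12\big(\mathbb 1_n+\mathbb 1_{n'}-|\mathbb 1_n-\mathbb 1_{n'}|\big).$$
Negating the neuron's weights preserves the last term almost surely and negates $\psi_kH_k$. That term therefore contributes zero. The total coefficient of client $n$ is $\Lambda_n=\langle\delta^n,\sum_{n'}\delta^{n'}\rangle$. The numbers $\mu_2$ and $\mu_3$ are both negative constants:
$$\mu_2=-\theta\,\mathbb E[b\tanh(b)\varphi(\theta b)],\qquad \mu_3=-(2\pi)^{-1/2}(1+\theta^2)^{-3/2}.$$

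*Tail test.* We may assume $\beta\ge3$. Then $\mu_k\ge\varphi(\theta(\beta+1))\,\mathbb E\psi_k$ and $\mathbb E\psi_k\ge\varphi(\beta+1)$. Choose constants $\theta_-\in(0,\theta)$ and $\sigma\in(0,1)$ with $\sigma\theta_-^2/(1+\varrho)>\theta^2/2$. For $m\ge\Pi d$, all $\theta^n\ge\theta_-$.

On the support of $\psi_k$, two active gates force $t^n+t^{n'}\ge2\theta_-(\beta-1)$. Given $b$, this has probability at most $\exp\big(-\theta_-^2(\beta-1)^2/(1+\varrho)\big)$. For unit $e$, each moment of $e^\top H_ke$ is bounded independently of $d$. Hölder's inequality therefore bounds a cross term by $K\,\mathbb E\psi_k$ times the $\sigma$-th power of this probability bound. Consequently there are $K_1,K_2>0$, depending only on $v$ and $\chi$, such that
$$
\|\mathbb E[\psi_k\mathbb 1_n\mathbb 1_{n'}H_k]\|\le K\mu_ke^{-K_1\beta^2}\quad(n\ne n'),\qquad \mu_k\ge e^{-K_2\beta^2}.\tag{10}
$$
After division by $\mu_k$, the total error is $\lesssim e^{-K_1\beta^2}+e^{K_2\beta^2}\varepsilon=2\varepsilon^\alpha$, with $\alpha=K_1/(K_1+K_2)$. The coefficient of client $n$ is $\Lambda_n=\|\delta^n\|^2$.

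In both cases $\mu_3/\mu_2>0$. Let $\Lambda=\operatorname{diag}(\Lambda_n)$, and let $\bar\varepsilon$ be $\varepsilon$ for the parity test and $\varepsilon^\alpha$ for the tail test. We have shown
$$
\frac{M_2}{\mu_2\bar\gamma^2}=X\Lambda X^\top+\tilde O(\bar\varepsilon),\qquad \frac{M_3}{\mu_3\bar\gamma^3}=X\operatorname{diag}(X^\top a)\Lambda X^\top+\tilde O(\bar\varepsilon).\tag{11}
$$

**Step 5: Diagonalization.** On $\mathcal E$ and the event in the theorem, $\lambda^2\le|\Lambda_n|\le K$. By (11), the $(N+1)$-th singular value of the normalized $M_2$ is $\lesssim\bar\varepsilon$. Hence $\|(I-UU^\top)X\Lambda X^\top\|\lesssim\bar\varepsilon$. Since $\sigma_{\min}(X)\ge\kappa$, also $\|(I-UU^\top)X\|\lesssim\bar\varepsilon$.

Thus $Y=U^\top X$ has smallest singular value at least $\kappa/2$. Up to a positive factor, the matrix in Step 4 of the algorithm is
$$A=Y\operatorname{diag}(X^\top a)Y^{-1}+\tilde O(\bar\varepsilon).$$
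A uniform unit vector $a_0\in\mathbb R^N$ satisfies $\Pr(|a_0^\top e|\le s\|e\|)\le s\sqrt N$. Apply this with $a_0=U^\top a$ to the columns of $Y$ and to their differences. With probability at least $1-p$, the numbers $a^\top x^n$ are separated from each other and from zero by $1/\Pi$.

For $m\ge\Pi d$ with a sufficiently large $\Pi$, the Gershgorin discs of the real matrix $Y^{-1}AY$ are then disjoint. Each contains one simple real eigenvalue $a^\top x^n+\tilde O(\bar\varepsilon)$. By the eigenvalue equation and the separation, every coordinate of its unit eigenvector other than the $n$-th is $\tilde O(\bar\varepsilon)$. Multiplying by $UY$ and normalizing gives $\pm x^n+\tilde O(\bar\varepsilon)$. The eigenvalue has the sign of $a^\top x^n$, so the algorithm chooses the correct sign. ∎
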